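# Nearly cube-root dependence on the penalty parameter for the Spectral Gradient method with conformal equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard bound for gradient methods on an augmented Lagrangian subproblem with penalty parameter $\rho$ and tolerance $\varepsilon$ is $O(\rho\varepsilon^{-2})$ iterations. We show that Barzilai-Borwein steps do polynomially better on smooth nonconvex problems whose only constraints are regular equalities that are *conformal*: at each feasible point, all singular values of the Jacobian are equal. Examples are any single regular constraint, products of unit spheres and orthogonality constraints. The method uses safeguarded quadratic interpolation and a nonmonotone line search with an averaged reference value, initialized above the first function value. For each $\kappa\in(1/3,1/2]$ and sufficiently long memory, it stops after $O(\varepsilon^{-2}+\rho^{\kappa}\varepsilon^{-1-\kappa})$ iterations from every nearly feasible initial point. When the dimension is unrestricted, the same expression with $\kappa=1/3$ is a lower bound. Under a standard regularity condition at the outer iterates, the resulting augmented Lagrangian algorithm finds an $\varepsilon$-KKT point with $\tilde O(\varepsilon^{-2})$ evaluations, instead of $\tilde O(\varepsilon^{-3})$. With the max-type line search, long memory and a small fixed upper safeguard on the step, we obtain $\tilde O(\varepsilon^{-5/2})$.

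**Key Words:** Augmented Lagrangian methods, Barzilai-Borwein method, nonmonotone line search, worst-case complexity, curved valleys.

## 1 Introduction

Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos (Ref. 1) proposed `ALSPG`, an augmented Lagrangian algorithm whose subproblems are solved by the Spectral Projected Gradient method (`SPG`, Ref. 2). The latter combines the Barzilai-Borwein step with a nonmonotone line search (see Ref. 3, 4, 5). We study this combination for

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. There are no further constraints, so the projection in `SPG` is the identity. Each subproblem consists of approximately minimizing

$$F(x)=f(x)+\langle\lambda,h(x)\rangle+\frac\rho2\|h(x)\|^2. \tag{2}$$

For large $\rho$, this function has a narrow curved valley around the feasible set. The question behind Ref. 1 is whether the efficiency of the spectral step survives in such a valley. The experiments there gave a mixed answer. The four test problems with $m=1$ took at most 1212 inner iterations, while thirteen of the forty problems exhausted a million evaluations.

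The known theory of the spectral step does not settle the question. On strictly convex quadratics, convergence is R-linear (Ref. 6), and generically superlinear in dimension two (Ref. 3, 7). The worst-case rate equals that of steepest descent (Ref. 8, 9), and superlinear convergence fails on open sets in dimension at least four (Ref. 10). Alternating short and long steps is known to help with multiscale objectives and ravines (Ref. 11, 12), but in those methods the alternation is built into the algorithm.

For augmented Lagrangian and quadratic penalty methods with first-order inner solvers and regular nonlinear constraints, the available bound is $\tilde O(\varepsilon^{-3})$ (Ref. 13, 14), where the tilde hides logarithmic factors. The order $\varepsilon^{-2}$, which is optimal even without constraints (Ref. 15), is attained by methods that solve linear systems or subproblems involving the Jacobian (Ref. 16, 17, 18), or that use retractions (Ref. 19).

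Let $\delta\in[0,1)$ be the largest relative spread of the eigenvalues of $h'(x)h'(x)^T$ at a feasible point. Our main result bounds the number of `SPG` iterations by a multiple of

$$\Psi=(1+\delta\rho)\,\varepsilon^{-2}+\rho^{\kappa}\varepsilon^{-1-\kappa}, \tag{3}$$

for any $\kappa\in(1/3,1/2]$. It assumes Lipschitz first derivatives, regular constraints, a nearly feasible initial point, and the averaged line search of Section 2 with sufficiently long memory. Thus the usual factor $\rho$ is replaced by the width $\delta\rho$ of the cluster of large Hessian eigenvalues, and curvature costs little more than $\rho^{1/3}$. The method sees only $F$ and $\nabla F$. We know of no published bound of this kind for Barzilai-Borwein steps with curved constraints.

Sections 2 and 3 state the algorithms. The upper bounds for `SPG` are proved in Section 4, and a nearly matching lower bound for $\delta=0$ in Section 5. Section 6 gives the total cost of `ALSPG`, and Section 7 discusses the limits of the analysis.

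## 2 The SPG method

Norms are Euclidean. Subscripts denote inner iterations, with $F_k=F(x_k)$ and $g_k=\nabla F(x_k)$. The parameters are $\alpha\in(0,1/4]$, $\sigma_{\max}>0$ and $\varepsilon\in(0,1]$. The reference value starts at $\phi_0=F_0+1$ and follows one of two rules.

- *Mean rule*, the constant-weight form of Ref. 20: $\phi_{k+1}=\eta\phi_k+(1-\eta)F_{k+1}$, where $\eta\in[1/2,1)$.
- *Max rule* (Ref. 5): $\phi_k=\max\{F_j: k-M<j\le k\}$, where $M\ge2$ and $F_j=F_0+1$ for $j<0$.

**Algorithm SPG.** Given $x_0$, set $\sigma_0=\sigma_{\max}$.

**Step 1.** If $\|g_k\|\le\varepsilon$, stop. Otherwise set $t\leftarrow\sigma_k$.

**Step 2.** While the condition

$$F(x_k-tg_k)\le\phi_k-\alpha t\|g_k\|^2 \tag{4}$$

fails, compute

$$\bar t=\frac{t^2\|g_k\|^2}{2\,[F(x_k-tg_k)-F_k+t\|g_k\|^2]} \tag{5}$$

and set $t\leftarrow\bar t$ if $\bar t\in[0.1t,0.9t]$, and $t\leftarrow t/2$ otherwise.

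**Step 3.** Set $t_k=t$, $s_k=-t_kg_k$, $x_{k+1}=x_k+s_k$ and

$$q_k=\frac{\langle s_k,g_{k+1}-g_k\rangle}{\|s_k\|^2},\qquad \sigma_{k+1}=\frac1{\max\{q_k,1/\sigma_{\max}\}}.$$

We omit the lower safeguard on $\sigma_k$, since Lemma 4.3 shows that a small multiple of $1/\rho$ would never be active. We write

$$\ell_k=\|s_k\|,\qquad a_k=t_k\|g_k\|^2=\ell_k\|g_k\|.$$

Under both rules, $F_k\le\phi_k$ and $\phi_k$ is nonincreasing.

Suppose that iteration $k$ backtracks. Let $\hat t$ be the last rejected value and $\bar t_k$ the corresponding value (5). The failure of (4) gives

$$\frac{\hat t^2\|g_k\|^2}{2\bar t_k}>\phi_k-F_k+(1-\alpha)\hat t\|g_k\|^2 .$$

Hence $0<\bar t_k<2\hat t/3$, so halving occurs only when $\bar t_k<0.1\hat t$. Since $\hat t\le10t_k$, we obtain

$$\sigma_k>1.5\,\bar t_k,\qquad t_k=\bar t_k\ \text{ or }\ t_k>5\bar t_k,\qquad \phi_k-F_k<50\,a_kt_k/\bar t_k. \tag{6}$$

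## 3 The Augmented Lagrangian Algorithm

The outer scheme is that of Ref. 1, with Euclidean norms, specific tolerances and a stopping test. Superscripts denote outer iterates. We are given $x^0$, $\rho_1\ge1$, a bound $L$, a vector $\lambda^1$ with $\|\lambda^1\|\le L$, and tolerances $\varepsilon,\varepsilon_h\in(0,1]$.

**Algorithm ALSPG.**

**Step 1.** *Subproblem.* Apply `SPG` to (2) with $(\lambda,\rho)=(\lambda^k,\rho_k)$, initial point $x^{k-1}$ and tolerance $\varepsilon_k=\max\{\varepsilon,2^{-k}\}$. Call the result $x^k$. Stop if $\varepsilon_k=\varepsilon$ and $\|h(x^k)\|\le\varepsilon_h$.

**Step 2.** *Multipliers.* Take any $\lambda^{k+1}$ with $\|\lambda^{k+1}\|\le L$.

**Step 3.** *Penalty parameter.* If $\|h(x^k)\|\le\max\{0.1\|h(x^{k-1})\|,\,2^{-k},\,\varepsilon_h\}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=10\rho_k$.

At termination, $\|h(x^k)\|\le\varepsilon_h$ and $\|\nabla f(x^k)+h'(x^k)^T\mu\|\le\varepsilon$ for $\mu=\lambda^k+\rho_kh(x^k)$.

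Write $A=h'$. We assume the following throughout.

**A1.** The maps $\nabla f$ and $A$ are Lipschitz on $\mathbb R^n$, and $f$ is bounded below. For each $R$, the maps $f$, $\nabla f$ and $A$ are bounded on $\{\|h\|\le R\}$.

**A2.** There are $R_0,c_{\min}>0$ such that $AA^T\succeq c_{\min}I$ on the tube $\{\|h\|\le R_0\}$.

On the tube, define

$$c(x)=\lambda_{\max}(AA^T),\qquad \delta(x)=1-\frac{\lambda_{\min}(AA^T)}{c(x)},\qquad \delta=\sup_{h(x)=0}\delta(x).$$

We call the constraints *conformal* if $\delta=0$. The factor $c(x)$ may vary along the feasible set. Conformality is automatic for $m=1$. It also holds for constraints $\|x_{(i)}\|^2-1=0$ on disjoint blocks of variables. Finally, it holds for $X^TX-I=0$, viewed as a map into the symmetric matrices, because then $AA^T=4I$ at feasible points.

## 4 Complexity of Algorithm SPG

Let $\rho\ge1$ and $\|\lambda\|\le L$. By *the data* we mean the constants in A1 and A2, the numbers $L$ and $\alpha$, and an upper bound for $\rho\|h(x_0)\|^2$. This last bound is the sense in which $x_0$ is nearly feasible.

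The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on the data and on $\kappa$, $\sigma_{\max}$ and $\eta$ or $M$. They do not depend on $\rho,\varepsilon,\delta,n$ or $m$. Recall $\Psi$ from (3).

**Theorem 4.1.** *Assume A1 and A2, and let $\kappa\in(1/3,1/2]$. There is $\eta_0<1$, depending only on $\kappa$ and $\alpha$, such that `SPG` with the mean rule, any $\eta\in[\eta_0,1)$ and any $\sigma_{\max}>0$ stops after at most $C\Psi$ iterations.*

**Theorem 4.2.** *Assume A1 and A2, and let $\kappa\in(1/3,1/2]$. There are $\bar\sigma>0$ and $M_0$, depending only on the data and $\kappa$, such that `SPG` with the max rule, $M\ge M_0$ and $\sigma_{\max}\le\bar\sigma$ stops after at most $C\sqrt{\rho\Psi}/\varepsilon$ iterations.*

Both proofs follow the gap between the reference value and the floor of the valley, which we call the budget. When the line search backtracks, an iterate lies on the wall of the valley at a height proportional to the budget. Within a bounded number of iterations, the spectral steps turn that height into a comparable descent along the floor. With long memory, this descent enlarges the budget. The steps therefore grow geometrically until curvature or the spread $\delta$ limits them.

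### 4.1 Basic estimates

The constants in Sections 4.1 and 4.2 do not depend on $\eta$ or $M$.

Put $\mu(x)=\lambda+\rho h(x)$, so that $g=\nabla F=\nabla f+A^T\mu$. For a step $s=-\ell d$ with $d=g/\|g\|$, let $\Delta h=h(x+s)-h(x)$. Then

$$F(x+s)-F(x)=f(x+s)-f(x)+\langle\mu,\Delta h\rangle+\frac\rho2\|\Delta h\|^2,$$

$$\langle s,g(x+s)-g(x)\rangle=\rho\langle A(x+s)s,\Delta h\rangle+O\big((1+\|\mu\|)\ell^2\big), \tag{7}$$

where $\mu=\mu(x)$. Let $q$ be either of the quotients

$$\frac{2[F(x+s)-F(x)-\langle g,s\rangle]}{\ell^2},\qquad \frac{\langle s,g(x+s)-g(x)\rangle}{\ell^2}.$$

Since $\Delta h=As+O(\ell^2)$, we have

$$q=\rho\|Ad\|^2+O\big(\rho\ell\|Ad\|+\rho\ell^2+1+\|\mu\|\big). \tag{8}$$

This applies to $q_k$ with $\ell=\ell_k$, and to $1/\bar t_k$ with $\ell\le10\ell_k$.

**Lemma 4.3.** *The iterates satisfy*

$$\|h(x_k)\|\le \frac C{\sqrt\rho},\qquad a_k\le C,\qquad \ell_k^2\le\sigma_{\max}a_k,\qquad t_k\ge\frac1{C\rho}. \tag{9}$$

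*Each iteration uses at most $C\log(2\rho)$ function values, and `SPG` stops after $O(\rho\varepsilon^{-2})$ iterations. Only the constant in this last bound depends on $\eta$ or $M$.*

*Proof.* We have $F\ge\inf f-L^2+\rho\|h\|^2/4$ and $F_k\le\phi_0\le C$. Together with (4), this gives the first two bounds. The third follows from $\ell_k^2=t_ka_k$.

By (8), $q_k\le C\rho$ and $1/\bar t_k\le C\rho$. So (6) gives the bound on $t_k$, and hence the bound on the number of trials.

Finally, $a_k\ge\varepsilon^2/(C\rho)$. The reference value falls by a fixed multiple of this amount in each iteration under the mean rule, and in every $M$ iterations under the max rule. $\square$

From now on $\rho$ is large enough for all iterates to lie in the tube. There we define

$$\pi=-(AA^T)^{-1}A\nabla f,\qquad r=\mu-\pi,\qquad u=\nabla f+A^T\pi,\qquad v=A^Tr.$$

Then $g=u+v$ is an orthogonal decomposition with $Au=0$. The maps $\pi,u,c$ and $\delta(\cdot)$ are bounded and Lipschitz on the tube. We also define

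$$E=\frac{\|r\|^2}{2\rho},\qquad G=F-E,\qquad B_k=\phi_k-G_k .$$

Here $E$ is the height on the wall, $G$ is the level of the floor, and $B_k$ is the budget. The function $G$ is a variant of Fletcher's augmented Lagrangian (see Ref. 16). A subscript $k$ on these functions means evaluation at $x_k$.

Since $Ag=AA^Tr$, the norms $\|r\|$, $\|v\|$ and $\|Ag\|$ are comparable, and

$$\|v\|^2=c\|r\|^2\big(1+O(\delta(x))\big),\qquad \|Ag\|^2=c\|v\|^2\big(1+O(\delta(x))\big). \tag{10}$$

The flow $\dot x=-A^T(AA^T)^{-1}h$ joins any point of the tube to the feasible set by a path of length at most $\|h(x)\|/\sqrt{c_{\min}}$. Hence $\delta(x)\le\delta+C\|h(x)\|$, and therefore

$$\|\mu_k\|\le C(1+\|v_k\|)\le C\sqrt\rho,\qquad \delta_k\le\delta+C(1+\|v_k\|)/\rho. \tag{11}$$

**Lemma 4.4.** *With $\tau_k=\rho c_kt_k$, we have*

$$\rho\|h(x_{k+1})-h(x_k)\|\le\|r_k\|+\|r_{k+1}\|+C\ell_k, \tag{12}$$

$$r_{k+1}=(1-\tau_k)r_k+O\big(\tau_k\delta_k\|r_k\|+\rho\ell_k^2+\ell_k\big), \tag{13}$$

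$$G_{k+1}=G_k-t_k\|u_k\|^2+O(\ell_k^2). \tag{14}$$

*Proof.* The first two statements follow from

$$r_{k+1}-r_k=\rho\,\Delta h-(\pi_{k+1}-\pi_k),\qquad \Delta h=-t_kA_kA_k^Tr_k+O(\ell_k^2).$$

For the third, let $\Phi(x)=F(x)-\|\mu(x)-\pi_k\|^2/(2\rho)$. Up to an additive constant, $\Phi=f+\langle\pi_k,h\rangle$. Thus $\Phi(x_k)=G_k$, $\nabla\Phi(x_k)=u_k$, and

$$\Phi(x_{k+1})=G_k-t_k\|u_k\|^2+O(\ell_k^2).$$

Moreover, $|\Phi(x_{k+1})-G_{k+1}|\le C\ell_k(\|r_{k+1}\|+\ell_k)/\rho$. By (9), $\|r_k\|\le C\|g_k\|\le C\rho\ell_k$. Then (13) gives $\|r_{k+1}\|\le C\rho\ell_k$, and (14) follows. $\square$

### 4.2 The recurrence of long steps

Define

$$\zeta=\frac{3\kappa-1}{1-\kappa}\in(0,1],\qquad J=20+4\lceil\log_4(1/\zeta)\rceil,\qquad \gamma_j=\max\{\|u_j\|,\varepsilon\}.$$

Then $3+\zeta=2/(1-\kappa)$ and $\gamma_j\le C$. Also $\gamma_j\le\|g_j\|$ whenever iteration $j$ is performed.

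Let $\theta\in(0,1)$ be small. We call a number $\beta$ *admissible at $j$* if

$$\frac{\gamma_j^2}{\theta\rho}\le\beta\le D(\gamma_j),\qquad\text{where}\quad D(\gamma)=\theta\min\Big\{\frac{\gamma^2}{1+\delta\rho},\ \frac{\gamma^{1+\kappa}}{\rho^\kappa}\Big\}. \tag{15}$$

Fix $\Lambda\ge4$ and an integer $H\ge J$. Constants may now depend on these as well. The symbol $o(1)$ denotes a quantity that tends to zero with $\theta$, uniformly once the data, $\kappa$, $\sigma_{\max}$, $\Lambda$ and $H$ are fixed.

**Lemma 4.5.** *Let $\beta$ be admissible at $k+1$, let $k<j\le k+H$, and suppose that $a_i\le\Lambda\beta$ for $k<i\le j$. Then $\ell_j=o(\gamma_{k+1})$ and*

$$\gamma_{j+1}=(1+o(1))\gamma_{k+1},\qquad G_{j+1}=G_j-t_j\|u_j\|^2+o(\beta). \tag{16}$$

*Proof.* Write $\gamma=\gamma_{k+1}$. As long as $\gamma_i\ge\gamma/2$, we have $\ell_i\le2\Lambda\beta/\gamma\le2\Lambda\theta\gamma$. Since $|\gamma_{i+1}-\gamma_i|\le C\ell_i$, induction gives the first two claims. The last follows from (14) and $\ell_j^2\le4\Lambda^2\theta\beta$. $\square$

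The next lemma is the core of the analysis.

**Lemma 4.6.** *Let $\theta$ be sufficiently small and put $\omega=1/(1500\Lambda)$. Suppose that $\beta$ is admissible at $k+1$ and $a_k\ge\beta$. Suppose also that all iterations $j\in I=\{k+1,\dots,k+H\}$ are performed and satisfy*

$$a_j\le\Lambda\beta,\qquad B_j\ge2000\beta.$$

*Then:*

*(i) any 12 consecutive indices of $I$ include one with $a_j\ge2\beta$;*

*(ii) any $J$ consecutive indices of $I$ include one with $t_j\|u_j\|^2\ge\omega\beta$.*

*Proof.* We divide the argument into five parts.

**Part 1: reduction to scalar relations.** Put $\gamma=\gamma_{k+1}$ and

$$W^2=\frac{\rho c_{k+1}\beta}{\gamma^2},\qquad \chi=W^{-1-\zeta},\qquad b=\frac{\|u_{k+1}\|}\gamma\le1,\qquad w_j=\frac{\|v_j\|}\gamma,\qquad \nu_j=\frac{\|g_j\|}\gamma.$$

Let $S_j=\rho c_j\sigma_j$. If iteration $j$ backtracks, let $Q_j=\rho c_j\bar t_j$. Admissibility gives

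$$W^{-1}=o(1),\qquad \delta+\rho^{-1}=o(W^{-2}),\qquad \gamma/\rho=o(W^{-3-\zeta}),\qquad \beta/\gamma=o(\chi). \tag{17}$$

Let $j\in I$. By Lemma 4.5,

$$c_j=(1+o(1))c_{k+1},\qquad \nu_j^2=b^2+w_j^2+o(1),\qquad \nu_j\ge1-o(1).$$

Consequently,

$$\tau_j\nu_j^2=(1+o(1))W^2\frac{a_j}\beta,\qquad \tau_j\le2\Lambda W^2,\qquad E_j=(1+o(1))\frac{\beta w_j^2}{2W^2}. \tag{18}$$

By (9), $w_j\le\nu_j\le CW$. So (11) and (17) show that $\delta_j$ and $(1+\|\mu_j\|)/\rho$ are $o(W^{-2})$.

In (13) we have $\rho\ell_j^2/\gamma=O(\tau_j\beta/\gamma)$ and $\ell_j/\gamma=O(\tau_j\nu_j/\rho)$. Using (10), (17) and $W^{-2}\le\chi$, we get

$$w_{j+1}=(1+o(1))\,|\tau_j-1|\,w_j+o\big(\tau_j(w_jW^{-2}+\chi)\big). \tag{19}$$

The last term is $o(\tau_j/W)$. In particular,

$$\tau_jw_j\le w_j+(1+o(1))w_{j+1}+o(W). \tag{20}$$

Next, let $T$ be either $S_{j+1}$ or $Q_j$. We claim that

$$\nu_j^2/T=w_j^2+o\big(w_j/W+W^{-2}\big). \tag{21}$$

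To see this, multiply (8) by $\nu_j^2/(\rho c_j)$. By (10), the main term is $w_j^2(1+o(W^{-2}))$. The error terms are controlled by

$$\nu_j\ell_j=a_j/\gamma=o(1/W),\qquad \nu_j\|Ad\|\le Cw_j,\qquad \nu_j^2W^{-2}\le C(w_j/W+W^{-2}).$$

For $T=S_{j+1}$ there are two further effects. Replacing $c_j$ by $c_{j+1}$ changes the main term by $O(w_j^2\ell_j)=o(w_j/W)$. The safeguard takes a maximum with a positive quantity of size $O(\nu_j^2/\rho)=o(\nu_j^2W^{-2})$. Neither affects (21).

From (21) we obtain

$$T\ge1-o(1),\qquad \nu_j^2/T\le2w_j^2+o(W^{-2}). \tag{22}$$

If $w_j\ge1/(3W)$, the error in (21) is both $o(1)$ and $o(w_j^2)$. Hence

$$T-1=\frac{b^2+o(1)}{w_j^2}\qquad\text{whenever } w_j\ge\frac1{3W}. \tag{23}$$

By (6) and (22), a trial with $S_j\le1.4$ is accepted. Also, $\tau_j\ge1-o(1)$ if $j\ge k+2$ or if iteration $j$ backtracks.

**Part 2: we have $b\ge1/2$.** Otherwise $\gamma=\varepsilon$, so $\nu_j>1$ and $w_j^2\ge3/4-o(1)$ on $I$. By (23), $S_{j+1}\le1.4$. These trials are accepted, and (19) gives

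$$w_{j+2}\le(1/4+o(1))\,w_{j+1}/w_j^2+o(1).$$

Applying this for $j=k+1$ and $j=k+2$ yields

$$w_{k+4}\le\frac{1/16+o(1)}{w_{k+2}w_{k+1}^2}+o(1)<\frac12,$$

a contradiction.

**Part 3: the effect of backtracking.** We show that

$$\text{if iteration } j\in I \text{ backtracks, then }\max\{w_j,w_{j+1}\}\ge2W. \tag{24}$$

If not, (20) gives $\tau_jw_j\le(4+o(1))W$. By (6), (18) and (22),

$$\phi_j-F_j\le(50+o(1))\frac{\beta\tau_j^2}{W^2}\,\frac{\nu_j^2}{Q_j}\le(1600+o(1))\beta.$$

Also $E_j\le(2+o(1))\beta$. Thus $B_j=\phi_j-F_j+E_j<2000\beta$, contrary to the hypothesis.

**Part 4: proof of (i).** It suffices to show that, if $k\le i\le k+H-12$ and $a_i\ge\beta$, then $a_j\ge2\beta$ for some $j$ with $i<j\le i+12$. Suppose that there is no such $j$.

By (18), $\tau_j\nu_j^2\le(2+o(1))W^2$ for these twelve indices. By (24) and the lower bound on $\tau_j$, none of the iterations $i+1,\dots,i+11$ backtracks. So $S_j=\tau_j\le(2+o(1))W^2$ for these iterations. Now (22) gives

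$$1/(3W)\le w_j\le CW\qquad(i+1\le j\le i+10).$$

For $i+1\le j\le i+9$, the error $o(\tau_j/W)$ in (19) is therefore $o(w_{j+1})+o(|\tau_j-1|w_j)$. Thus

$$w_{j+1}=(1+o(1))\,|S_j-1|\,w_j.$$

Put $X_j=\ln w_j$ for $j>i$, and $X_i=-\frac12\ln|S_{i+1}-1|$. By (23) and Part 2,

$$X_{j+1}=X_j-2X_{j-1}+O(1)\qquad(i+1\le j\le i+9).$$

Without the error term, this is the classical recurrence for two-dimensional quadratics (Ref. 3, 7). Solving backwards gives

$$X_{j-2}=-\frac{X_j+X_{j+1}}4+O(1),\qquad X_{j-3}=\frac{X_{j+1}-3X_j}8+O(1).$$

So going back three indices at least halves $\max\{|X_j|,|X_{j+1}|\}$, up to $O(1)$. Starting from $j=i+9$, we obtain

$$\max\{|X_i|,|X_{i+1}|\}\le\tfrac18\ln W+O(1).$$

With $V=W^{1/5}$, it follows that

$$w_{i+1}\le V,\qquad V^{-2}\le|S_{i+1}-1|\le V^2. \tag{25}$$

We show that (25) is incompatible with $a_i\ge\beta$. No upper bound on $a_i$ in terms of $\beta$ will be used, so the case $i=k$ is included.

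Since $V^2=o(\sqrt\rho)$, the safeguard is inactive and $q_i\ge\rho/(CV^2)$. By (7) and (11),

$$q_i\le C\rho\|h(x_{i+1})-h(x_i)\|/\ell_i+C\sqrt\rho.$$

The last term is negligible compared with $\rho/V^2$. Using (12), we conclude that

$$\rho\ell_i\le CV^2(\|v_i\|+V\gamma),\qquad \|u_i\|\le2\gamma+C\ell_i\le3\gamma+CV^2\|v_i\|/\rho. \tag{26}$$

Therefore

$$\frac{W^2\gamma^2}{C\rho}\le\beta\le\ell_i\|g_i\|\le\frac{CV^2}\rho(\|v_i\|+V\gamma)^2.$$

As $V^2=o(W)$, this forces $\|v_i\|\ge W\gamma/(CV)\ge V\gamma$. By (26), (11) and (17), each of the quantities

$$\ell_i,\qquad \|u_i\|/\|v_i\|,\qquad \delta_i,\qquad (1+\|\mu_i\|)/\rho$$

is then $O(V^2/W)=O(V^{-3})$. Now (8) and (10) give $1/S_{i+1}=1+O(V^{-3})$. This contradicts (25) and proves (i).

**Part 5: proof of (ii).** Put $Z=10\sqrt\Lambda$. Call iteration $j$ *long* if $\tau_j\ge W^2/(3Z^2)$. Since $b\ge1/2$, a long iteration satisfies

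$$t_j\|u_j\|^2=(1+o(1))\beta\tau_jb^2/W^2\ge\omega\beta.$$

An accepted value $\tau_{j+1}$ either equals $S_{j+1}$ or is at least $Q_{j+1}$. So (22) shows that

$$\text{if } w_j\le Z/W \text{ and } w_{j+1}\le Z/W,\text{ then iteration } j+1 \text{ is long.} \tag{27}$$

Suppose that some $J$ consecutive indices of $I$ include no long iteration. By (i), one of the first twelve has $a_j\ge2\beta$. As it is not long, (18) gives $\tau_jw_j^2\ge W^2$. Then (20) gives $\max\{w_j,w_{j+1}\}\ge W/2$. Thus one of the first thirteen indices satisfies $w_i\ge W/2$.

Consider any index $i$ with $w_i\ge W/2$, and put $p=w_{i+1}$. By (18), $p\le\sqrt{2\Lambda}\,W$. By (23), $|S_{i+1}-1|\le(4+o(1))W^{-2}$. This trial is accepted, and (19) gives

$$w_{i+2}\le5pW^{-2}+o(\chi)\le0.8\,Z/W. \tag{28}$$

There are three cases.

*(a) $p\le Z/W$.* Iteration $i+2$ is long, by (27).

*(b) $p\ge1$.* Here $\tau_{i+2}\le S_{i+2}\le2+o(1)$. So (19) and (28) give $w_{i+3}\le Z/W$, and iteration $i+3$ is long.

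*(c) $Z/W<p<1$.* Here $w_{i+2}\le6\chi$ and $\tau_{i+2}\le S_{i+2}\le3/p^2$. By (19),

$$z:=w_{i+3}\le20\chi/p^2\le W/10. \tag{29}$$

If $z\le Z/W$, iteration $i+3$ is long. So assume that $z>Z/W$. Since $w_{i+2}=o(1/W)$, (22) gives $S_{i+3}>2\Lambda W^2\ge\tau_{i+3}$. Hence iteration $i+3$ backtracks, and (24) gives $w_{i+4}\ge2W$.

We can therefore repeat the case distinction at $i+4$, with $p'=w_{i+5}$. By (6), there are three possibilities for iteration $i+4$.

- If $\tau_{i+4}=Q_{i+4}$, then (23) and (19) give $p'\le1/W$. Case (a) follows.
- If $\tau_{i+4}>5Q_{i+4}$, then (19) gives $p'\ge1$. Case (b) follows.
- If there is no backtracking, then (23) gives $\tau_{i+4}-1\ge1/(5z^2)\ge W^{-2}$. The error in (19) is then $o((\tau_{i+4}-1)W)$, so $p'\ge W/(3z^2)$.

In the last possibility, (29) yields

$$p'W\ge(pW)^4W^{2\zeta}/1200\ge(pW)^4W^\zeta.$$

Case (c) requires $1<pW<W$. If it occurs at $i,i+4,\dots,i+4l$ with $l\ge1$, then the last value of $pW$ is at least $W^{\zeta4^{l-1}}$. This is impossible for $l=1+\lceil\log_4(1/\zeta)\rceil$. A long iteration thus occurs among the first $13+4l+3=J$ indices, a contradiction. $\square$

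### 4.3 Proofs of the theorems

We first give the part of the argument that is common to both rules.

The constants $\Lambda$ and $H$ will be chosen first, then a small $\theta$, and then a large threshold $\bar\rho$. If $\rho<\bar\rho$ or $\delta>\theta^2/2$, then $\rho\varepsilon^{-2}\le C\Psi$, and both theorems follow from Lemma 4.3. So assume that $\rho\ge\bar\rho$ and $\delta\le\theta^2/2$. For large $\bar\rho$, the interval in (15) is then nonempty at every iterate.

For each rule we will specify a constant $\xi\in(0,1]$ and a budget condition $\mathcal B(k,\beta)$ that remains true when $\beta$ is decreased. Call $(k,\beta)$ a *stage* if $\beta$ is admissible at $k+1$, $a_k\ge\beta$ and $\mathcal B(k,\beta)$ holds. We will verify two properties.

**(P1)** $\mathcal B(j,4a_j/\Lambda)$ holds for every iteration $j$.

**(P2)** If $(k,\beta)$ is a stage and $a_j\le\Lambda\beta$ for all $j\in I=\{k+1,\dots,k+H\}$, then some $j\in I$ satisfies $a_j\ge2\beta$ and $\mathcal B(j,(1+\xi)\beta)$.

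Assume these for the moment. Observe that if

$$\gamma_{j+1}^2/(\theta\rho)\le\beta^*\le a_j\quad\text{and}\quad\mathcal B(j,\beta^*)\text{ holds}, \tag{30}$$

then $(j,\min\{\beta^*,D(\gamma_{j+1})\})$ is a stage. Also, (9) gives $\gamma_{j+1}^2\le2\gamma_j^2+Ca_j$.

*The first stage.* If iteration 0 does not backtrack, then $a_0\ge\sigma_{\max}\gamma_0^2$. If it does, then (6) and $\phi_0-F_0=1$ give $1\le C\rho\ell_0^2$. In both cases $a_0\ge\gamma_0^2/(C\sqrt\rho)$. So, for large $\bar\rho$, (30) holds with $j=0$ and $\beta^*=4a_0/\Lambda$.

*From one stage to the next.* Let $(k,\beta)$ be a stage followed by at least $H$ iterations. Suppose first that $a_j>\Lambda\beta$ for some $j\in I$, and take the first such $j$. By Lemma 4.5,

$$\frac{\gamma_{j+1}^2}{\theta\rho}\le3\beta+\frac{Ca_j}{\theta\rho}\le\frac{4a_j}\Lambda.$$

By (P1), (30) holds with $\beta^*=4a_j/\Lambda\ge4\beta$. If there is no such $j$, then (P2) and (16) give (30) with $\beta^*=(1+\xi)\beta$.

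We thus obtain stages $(k_l,\beta_l)$, continuing until fewer than $H$ iterations remain, with

$$k_0=0,\qquad 0<k_{l+1}-k_l\le H,\qquad \beta_{l+1}\ge\min\{(1+\xi)\beta_l,\,D(\varepsilon)\}.$$

Since $\beta_0\ge\varepsilon^2/\rho$ and $D(\varepsilon)\le\varepsilon^2$, it follows that

$$\beta_l\ge D(\varepsilon)\ge\theta/\Psi\qquad\text{for all } l\ge C\log\rho. \tag{31}$$

*Proof of Theorem 4.1.* Take

$$\Lambda=40000/\alpha,\qquad H=J+12,\qquad \xi=\omega/20000,\qquad \eta_0=1-\xi/H.$$

Let $\mathcal B(k,\beta)$ be the condition $B_{k+1}\ge5000\beta$. The mean rule gives

$$B_{j+1}=\eta(\phi_j-G_{j+1})+(1-\eta)E_{j+1}\ge\eta(\phi_j-G_{j+1}). \tag{32}$$

By (4) and $G\le F$, the right-hand side is at least $\alpha a_j/2$. This proves (P1).

In the situation of (P2), relations (32) and (16) give $B_{j+1}\ge\eta(B_j+t_j\|u_j\|^2)-o(\beta)$. As $\eta^H\ge1-\xi$, we obtain

$$B_{j+1}\ge(1-\xi)\Big(5000\beta+\sum_{i=k+1}^jt_i\|u_i\|^2\Big)-o(\beta)\qquad(j\in I).$$

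In particular $B_j\ge2000\beta$ on $I$, and Lemma 4.6 applies. One of the last twelve indices of $I$ has $a_j\ge2\beta$. One of the first $J$ indices has $t_i\|u_i\|^2\ge\omega\beta$. Therefore

$$B_{j+1}\ge5000(1-\xi)(1+4\xi)\beta-o(\beta)\ge5000(1+\xi)\beta,$$

which proves (P2).

Finally, $\phi_k-\phi_{k+1}\ge(1-\eta)\alpha a_k$, so

$$\sum_ka_k\le C. \tag{33}$$

By (31) and $a_{k_l}\ge\beta_l$, there are at most $C(\log\rho+\Psi)\le C\Psi$ stages. The theorem follows. $\square$

*Proof of Theorem 4.2.* For $\sigma_{\max}\le1$ and $\rho\ge1/\sigma_{\max}$, the constants in (7)–(14) do not depend on $\sigma_{\max}$. By (12),

$$t_i\|v_i\|\le C\|A_is_i\|\le\frac C\rho(\|r_i\|+\|r_{i+1}\|)+C\ell_i(\ell_i+1/\rho).$$

By (9), the last term is at most $\ell_i/2$ if $\bar\sigma$ is small and $\bar\rho$ is large. Now use $\ell_i\le t_i\|u_i\|+t_i\|v_i\|$ and $a_i=t_i\|u_i\|^2+t_i\|v_i\|^2$ to obtain

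$$\ell_i^2\le8\sigma_{\max}t_i\|u_i\|^2+\frac C\rho(E_i+E_{i+1}),\qquad a_i\le2t_i\|u_i\|^2+C(E_i+E_{i+1}).$$

For small $\bar\sigma$, (14) then gives

$$G_{i+1}\le G_i-\tfrac12t_i\|u_i\|^2+C(E_i+E_{i+1})/\rho.$$

Fix $j$ and let $j_0=\max\{0,j-M+1\}$. Put

$$\bar E=\max_{j_0\le i\le j}E_i,\qquad U=\sum_{i=j_0}^{j-1}t_i\|u_i\|^2.$$

If $\bar\rho$ is large in terms of $M$, then for $j_0\le i\le j$,

$$B_j\ge F_i-G_j\ge E_i+\frac12\sum_{l=i}^{j-1}t_l\|u_l\|^2-\frac{\bar E}2.$$

Choosing $i$ with $E_i=\bar E$ gives $B_j\ge\bar E/2$. Choosing $i=j_0$ gives $B_j\ge(U-\bar E)/2$. Consequently,

$$B_j\ge U/4,\qquad B_j\ge a_i/C_*\quad(j_0\le i<j), \tag{34}$$

where $C_*\ge1$ depends only on the data.

Take

$$\Lambda=8000C_*,\qquad H=J\lceil16000/\omega\rceil+12,\qquad \xi=1,\qquad M_0=2H.$$

Let $\mathcal B(k,\beta)$ say that $B_j\ge2000\beta$ at all iterates with $k<j\le k+H$. The second inequality in (34) gives (P1).

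For (P2), apply Lemma 4.6. The first $H-12$ indices of $I$ contribute at least $16000\beta$ to $\sum t_i\|u_i\|^2$, and one of the last twelve has $a_j\ge2\beta$. Since $M\ge2H$, the first inequality in (34) gives $\mathcal B(j,2\beta)$.

Write $D=D(\varepsilon)$, and note that $D\ge\varepsilon^2/\rho$. By (31), $B_j\ge D$ after $C\log\rho$ iterations. We claim that from then on

$$\phi_j-F_{j+1}\ge\frac\varepsilon C\sqrt{D/\rho}. \tag{35}$$

If $E_j\ge D/2$, then $\ell_j\ge\|v_j\|/(C\rho)\ge\sqrt{D/\rho}/C$. If $F_{j+1}-F_j\ge D/4$, the same bound on $\ell_j$ follows from (8). In both cases (35) follows from (4) and $a_j\ge\varepsilon\ell_j$. In the remaining case,

$$\phi_j-F_{j+1}=B_j-E_j-(F_{j+1}-F_j)\ge D/4,$$

which also implies (35).

Hence the reference value decreases by the right-hand side of (35) in every $M$ iterations. Since it is bounded below and $D\ge\theta/\Psi$, the theorem follows. $\square$

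## 5 A Lower Bound

The constants in Theorem 4.1 do not depend on the dimension. Among bounds with this property, the exponent of $\rho$ cannot be lowered below $1/3$.

The construction uses a chain of coordinates that are activated one after another, as in Ref. 15. It also uses the fact that a curved valley limits the length of straight steps (see Ref. 21).

**Theorem 5.1.** *Fix $\alpha$, $\eta$ and $\sigma_{\max}$. For all $\rho\ge1$ and $\varepsilon\in(0,1]$, there is a problem with $\delta=0$ that satisfies A1 and A2 with absolute constants and has the following property. With $\lambda=0$ and a feasible initial point, `SPG` with the mean rule performs at least*

$$\big(\varepsilon^{-2}+\rho^{1/3}\varepsilon^{-4/3}\big)/C$$

*iterations. The dimension of the problem depends on $\rho$ and $\varepsilon$.*

*Proof.* It suffices to give one example for each of the two terms. Write $x=(y_0,y_1,\dots,y_m)$ and start at the origin. Let $f$ depend only on $y_0$, with

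$$f(0)=0,\qquad f'(y_0)=-2\varepsilon\max\big\{0,\min\{1,\,1+\varepsilon^{-1}-|y_0|\}\big\}.$$

Then $|f|\le4$ and $\phi_0=1$. Since $f\ge2$ for $y_0\le-1/\varepsilon$, every iterate has $y_0>-1/\varepsilon$.

For the first term, take $m=1$ and $h=y_1$. The iterates stay feasible, each step has length at most $2\varepsilon\sigma_{\max}$, and termination requires $y_0>1/\varepsilon$.

For the second term, fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a small $\Delta>0$, put $m=\lceil1/(\varepsilon\Delta)\rceil$. For $i=1,\dots,m$, define

$$p_i(y_0)=\Delta^2\psi(y_0/\Delta-i+1),\qquad \vartheta_i=\big(1+(p_i')^2\big)^{-1/2},$$

$$z_i=y_i-p_i(y_0),\qquad h_i=z_i+(\vartheta_i-1)\sin z_i.$$

Only the component with $(i-1)\Delta<y_0<i\Delta$ can have a nonzero derivative in $y_0$ or nonzero second derivatives. We have $p_i',\vartheta_i'=O(\Delta)$ and $p_i'',\vartheta_i''=O(1)$. So there is an absolute constant $\Delta_0$ such that, for $\Delta\le\Delta_0$,

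$$\frac12\le\frac{\partial h_i}{\partial y_i}\le\frac32,\qquad \Big|\frac{\partial h_i}{\partial y_0}\Big|\le\frac14,\qquad |h_i|\ge\frac{|z_i|}2.$$

Thus A1 and A2 hold with absolute constants. At feasible points, $\nabla h_i=\vartheta_i(e_i-p_i'e_0)$, where the $e_i$ are the coordinate vectors. These gradients are orthonormal, so $\delta=0$.

Let $x_N$ be the final iterate. The last $m$ components of $g$ show that $\rho\|h\|\le2\|g\|$. By (9), $\rho\|h(x_k)\|^2\le Ca_k$ for $k<N$. Inequality (33) holds for every $\eta<1$ and $\rho\ge1$. Therefore

$$\sum_{k=0}^N\rho\|h(x_k)\|^2\le C_0, \tag{36}$$

where $C_0$ is independent of $\Delta$, $\rho$ and $\varepsilon$. At $x_N$ we have $|f'|\le\|g\|+\rho\|h\|/4<2\varepsilon$, so $y_0>1/\varepsilon$ there.

Let $m_k$ be the number of indices $i$ such that $y_0>(i-1)\Delta$ at some iterate among $x_0,\dots,x_k$. Then $m_0=0$ and $m_N=m$.

If $i>m_k$, then $p_i$ vanishes at $x_0,\dots,x_k$. Since $\partial F/\partial y_i=0$ whenever $z_i=0$, induction gives $y_i=0$ at $x_{k+1}$. If in addition $i<m_{k+1}$, then $p_i=\Delta^2$ at $x_{k+1}$. It follows that

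$$\|h(x_{k+1})\|^2\ge(m_{k+1}-m_k-1)\,\Delta^4/4.$$

Summing and using (36), we get

$$N\ge\frac1{\varepsilon\Delta}-\frac{4C_0}{\rho\Delta^4}.$$

The choice $\Delta=(8C_0\varepsilon/\rho)^{1/3}$ gives $N\ge1/(2\varepsilon\Delta)$, as required. If this value exceeds $\Delta_0$, then $\rho$ and $1/\varepsilon$ are bounded by a constant, and the first example suffices. $\square$

## 6 Complexity of Algorithm ALSPG

Limit points of `ALSPG` may be infeasible stationary points of $\|h\|^2$ (Ref. 1). As in Ref. 13, we exclude this by a condition at the outer iterates.

**A3.** There are $R,c'>0$ such that $\|h(x^k)\|\le R$ and $\|A(x^k)^Th(x^k)\|\ge c'\|h(x^k)\|$ for all $k\ge1$.

In this section the constants, including $\bar\sigma$ and $M_0$, may also depend on $R$, $c'$, $x^0$ and $\rho_1$.

**Theorem 6.1.** *Assume A1, A2, A3 and $\delta=0$, and let $\kappa\in(1/3,1/2]$.*

*(i) With the inner solver of Theorem 4.1, `ALSPG` stops after at most*

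$$C\big(\varepsilon^{-2}+\varepsilon_h^{-\kappa}\varepsilon^{-1-\kappa}\big)\log^2\frac2{\varepsilon\varepsilon_h}$$

*inner iterations in total. For $\varepsilon_h=\varepsilon$, it uses $\tilde O(\varepsilon^{-2})$ evaluations of functions and gradients.*

*(ii) With the inner solver of Theorem 4.2 and $\varepsilon_h=\varepsilon$, it uses $\tilde O(\varepsilon^{-5/2})$ evaluations.*

*Moreover, A3 follows from A1 and A2 if $x^0$ is feasible and $\rho_1$ exceeds a threshold independent of the tolerances.*

*Proof.* By A1, A3 and the inner stopping test,

$$c'\rho_k\|h(x^k)\|\le1+\|\nabla f(x^k)\|+L\|A(x^k)\|\le C.$$

Hence $\rho_{k+1}\|h(x^k)\|^2\le C$, and the theorems of Section 4 apply to all subproblems with the same data. The penalty parameter increases only when $\|h(x^k)\|>\varepsilon_h$, so $\rho_k\le C/\varepsilon_h$ for all $k$.

For $k\ge\log_2(1/(\varepsilon\varepsilon_h))$, each nonterminal outer iteration either multiplies $\rho_k$ by ten or divides the infeasibility by at least ten. The first event occurs at most $C\log(2/\varepsilon_h)$ times. The second occurs at most $C\log(2/\varepsilon_h)$ times in a row. So there are at most $C\log^2(2/(\varepsilon\varepsilon_h))$ outer iterations.

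Statements (i) and (ii) now follow from Theorems 4.1 and 4.2 and Lemma 4.3. For $\varepsilon_h=\varepsilon$, we use $\kappa\le1/2$ to get $\Psi\le C\varepsilon^{-2}$.

For the last assertion, let $\bar f$ be the supremum of $f$ on the tube. By A1 and A2, there is $C_1$ such that every point of the tube with $\|\nabla F\|\le1$ satisfies $\|h\|\le C_1/\rho$.

Suppose that $\|h(x^{k-1})\|\le10C_1/\rho_k$, which holds for $k=1$. If $\rho_1$ is large, the $k$th subproblem starts with $\phi_0\le\bar f+2$. Its iterates therefore satisfy

$$\rho_k\|h\|^2/4\le\bar f+2-\inf f+L^2,$$

and so they lie in the tube when $\rho_1$ is large. Thus $\|h(x^k)\|\le C_1/\rho_k\le10C_1/\rho_{k+1}$. By induction all outer iterates lie in the tube, where A2 implies A3. $\square$

For comparison, Ref. 14 obtains $\tilde O(\varepsilon_h^{-1}\varepsilon^{-2})$ with a first-order inner solver and $\tilde O(\varepsilon_h^{-1/2}\varepsilon^{-3/2})$ with a second-order one, for a wider class of constraints. For conformal constraints and $\varepsilon_h\le\varepsilon$, the bound in (i) is, up to logarithms, no larger than the second-order bound.

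## 7 Final Remarks

For regular conformal equality constraints and nearly feasible initial points, the spectral step with the mean rule and long memory reduces the worst-case exponent of the penalty parameter from $1$ to any number above $1/3$. No dimension-free bound for this method has an exponent below $1/3$. This reduction is enough for `ALSPG`, under A3, to reach the order $\varepsilon^{-2}$ of unconstrained minimization up to logarithms, without solving any linear system.

The analysis has several limits.

- It does not cover projections onto boxes or other convex sets.
- For a fixed $\delta>0$, the bound (3) is still linear in $\rho$. With one more derivative, replacing $h$ by $(AA^T)^{-1/2}h$ on the tube makes regular constraints conformal, but this brings linear algebra back into each evaluation.
- The constants have not been optimized. For $\kappa=1/2$, the proof gives $1-\eta_0$ of order $10^{-14}\alpha$, and $M_0$ is also very large. The theorems describe the growth in $\rho$ and $\varepsilon$, and make no claim about the parameter values used in Ref. 1.

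We have not determined whether the exponent $1/3$ itself is attained for some fixed $\eta$, or whether the bound for the max rule is sharp.
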